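\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An elementary proof of optimal randomized truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse or weakly entangled states can approximate a pure quantum state more accurately if they are chosen at random. Harrow, Lowe and Witteveen showed that the best such mixture, in trace distance or in robustness, can be computed and sampled efficiently. Their proof combines minimax duality, convex analysis and the fitting of a maximum-entropy distribution.

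Here we prove their theorem from elementary linear algebra and probability. We clip the amplitudes of the target to an interval, read off inclusion probabilities, and round them in one pass by pivotal sampling. This single construction handles both error measures, for both sparsity and Schmidt rank. It gives the optimal value in time $O(d\log d)$, exact samples in time $O(d)$, and the exact density matrix in time $O(d^2)$.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that we must replace a unit vector $v\in\bbC^d$ by one with at most $k$ nonzero entries, and that we may flip coins. Which distribution over sparse vectors $w$ brings $\E ww^\dag$ closest to $vv^\dag$? With Schmidt rank in place of sparsity, this is the question faced when truncating a bond of a matrix product state.

Harrow, Lowe and Witteveen \cite{HLW} answered it with efficient algorithms. They derive the optimal measurement from a minimax problem, and deduce from it the probability with which each coordinate should be kept. They then solve a second convex program to find a distribution on subsets with those marginals. Robustness and entanglement are treated by further arguments. In this paper we write the solutions down directly and verify them with one lemma. Neither optimization problem has to be analyzed.

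\subsection{Simple example}

Take $v=\frac13(\sqrt7,1,1)^\top$ and $k=2$. Dropping the last entry and normalizing gives trace distance $1/3$. Consider instead
\[
m=\Bigl(\tfrac{2}{\sqrt7},\tfrac12,\tfrac12\Bigr)^\top,\qquad \ip{v}{m}=1,
\]
and let $u$ be obtained from $m$ by erasing its second or third entry according to a fair coin. Both outcomes satisfy $\norm{u}^2=\ip{u}{m}=23/28$. The state $\sigma=\frac{28}{23}\E uu^\dag$ therefore obeys
\[
\sigma m=\E u=v-\tfrac16m,\qquad\text{so}\qquad (vv^\dag-\sigma)m=\tfrac16m.
\]
The matrix $vv^\dag-\sigma$ has only one positive eigenvalue, so the trace distance is $1/6$. Both outcomes also keep two largest entries of $m$. Hence no $2$-sparse state has larger overlap with $m$, and the measurement along $m$ shows that no mixture beats $1/6$. The general proof is this calculation, together with a rule for choosing $m$ and the coins.

\subsection{Overview of results}

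We prove the main theorem of \cite[Theorem~1.1]{HLW}, with the following runtimes.

\begin{thm}[Informal]\label{thm:main}
Let $v\in\bbC^d$ be a pure state and let $1\le k\le d$. For both trace distance and robustness, an optimal approximation of $v$ by a mixture of $k$-sparse states can be found in time $O(d\log d)$. The output provides:
\begin{enumerate}
\item the optimal value;
\item the density matrix, in additional time $O(d^2)$; and
\item exact samples from the ensemble, each in worst-case time $O(d)$.
\end{enumerate}
The same is true for a state in $\bbC^{d_1}\otimes\bbC^{d_2}$ and mixtures of states of Schmidt rank at most $k$, with $d=\min\{d_1,d_2\}$, after one Schmidt decomposition.
\end{thm}

The formal statements are Theorems~\ref{thm:td} and~\ref{thm:rob}. They cover the formal versions in \cite[Theorems 4.1, 4.8, 4.9, 5.1 and 5.2]{HLW}. In particular, we obtain the optimal measurement, and the noise in the robustness decomposition is a mixture of $2$-sparse states.

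The simplification also improves the result in two ways. The ensembles in \cite{HLW} are optimal up to an error $\eta$ and take time $\mathrm{poly}(d,\log(1/\eta))$ to set up, whereas ours are exactly optimal. The trace distance is computed there in time $O(dk+d\log d)$, and Section~4.1 of that paper asks whether $\widetilde O(d)$ is possible. Theorem~\ref{thm:td} shows that it is.

\subsection{Related work}

\paragraph{Randomized truncation.}
The closest work is \cite{HLW}. The three-part shape of our vector $m$, the inclusion probabilities, the eigenvector equation and the cubic that normalizes it all appear there. So do the covariance identity for robustness and the observation that optimality in trace distance depends only on single-element marginals. Our contribution is the route to these objects: a one-parameter family containing both optima, a direct verification covering both notions of truncation, and the replacement of maximum-entropy sampling by an explicit rounding. The current version of \cite{HLW} announces a faster way to fit the maximum-entropy weights. Our proof has no fitting step.

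\paragraph{Resource theory of coherence.}
For $k=1$, Chen, Grogan, Johnston, Li and Plosker \cite{CGJ} found the closest state in trace distance by exhibiting the positive eigenvector of $vv^\dag-\sigma$ and checking optimality against it. We follow the same strategy for general $k$. The value of the robustness is due to Regula \cite{Reg}. Johnston, Li, Plosker, Poon and Regula \cite{JLP} proved that $2$-sparse noise suffices, and we use their lower-bound witness. Their existence proof moves weight between two coordinates at a time, which is also the basic step of the sampler below.

\paragraph{The $k$-support and box norms.}
The robustness is determined by the $k$-support norm of \cite{AFS}. McDonald, Pontil and Stamos \cite{McD} studied a perturbation of it, the box norm, and computed it in time $O(d\log d)$ by clipping. Our inclusion probabilities solve their minimization problem (Remark~\ref{rem:box}), although here the size of the perturbation is itself unknown.

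\paragraph{Pivotal sampling.}
The sampler is the ordered pivotal method of Deville and Till\'e \cite{DT}; see also Srinivasan's dependent rounding \cite{Sri}. Its pairwise inclusion probabilities are known \cite{Cha}, and we include a short derivation. Unbiased sparsification with the marginals that we use for robustness appears in particle filtering \cite{FC}, in numerical linear algebra, where it is combined with pivotal sampling \cite{GWBW,WW}, and in low-rank approximation \cite{BCH}.

\subsection{Proof techniques and intuition}

We look for a vector $m$ and a random set of $k$ largest entries of $m$, the randomness serving only to break ties. Let $\sigma$ be the mixture of the normalized restrictions of $m$ to this set. Then $\sigma$ automatically has the largest possible overlap with $m$. Moreover $(\sigma m)_i=q_im_i$, where $q_i$ is the probability of keeping entry $i$. If we arrange that
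\[
v_i=(q_i+\lambda)m_i,
\]
then $\sigma m=v-\lambda m$. The condition $\ip{v}{m}=1$ now gives the optimum in trace distance, as in the example, while $\lambda=0$ gives the optimum in robustness.

Suitable $q$ and $m$ come from clipping the amplitudes to an interval $[a,b]$. As $a$ rises, $b$ falls, so each amplitude leaves the interval at most once. One sweep therefore finds the right interval.

\subsection{Open questions}

Every distribution on $k$-subsets with the right marginals gives an optimal mixture, but the variance of a sampled observable depends on the distribution. It would be useful to know how pivotal and maximum-entropy sampling compare in this respect in tensor network simulations.

\subsection{Notation}

Inner products are linear in the second argument, $\norm{\cdot}$ is the Euclidean norm, $e_i$ is a standard basis vector, and $t_+=\max\{t,0\}$. As in \cite{HLW}, runtimes count arithmetic operations on real numbers. Taking a square root, solving a cubic and flipping a biased coin each have unit cost.

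\section{Quantifying coherence and entanglement}

We treat two settings together. In the \emph{sparse setting}, a unit vector in $\bbC^d$ is \emph{free} if it has at most $k$ nonzero entries. In the \emph{bipartite setting}, a unit vector in $\bbC^{d_1}\otimes\bbC^{d_2}$ is free if its Schmidt rank is at most $k$, and $d=\min\{d_1,d_2\}$. Let $\cF_k$ be the set of mixtures of free pure states.

\begin{dfn}[Trace distance and robustness]
For a unit vector $v$, write $T(v,\sigma)=\frac12\norm{vv^\dag-\sigma}_1$ and
\[
T_k(v)=\min_{\sigma\in\cF_k}T(v,\sigma),\qquad
R_k(v)=\min\{s\ge0:\ vv^\dag\preceq(1+s)\tau\text{ for some }\tau\in\cF_k\}.
\]
\end{dfn}

Taking traces shows that the last condition is equivalent to the usual one, namely $(1+s)\tau=vv^\dag+s\omega$ for some density matrix $\omega$.

In either setting we can write
\[
v=\sum_{i=1}^n v_if_i,\qquad v_1\ge\dots\ge v_n>0,\qquad n\le d,
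\]
with $f_1,\dots,f_n$ orthonormal. In the sparse setting the $f_i$ are standard basis vectors multiplied by phases, and are found by sorting in time $O(d\log d)$. In the bipartite setting $f_i=\varphi_i\otimes\psi_i$ comes from the Schmidt decomposition, which we take as given. Any unit vector in the span of $k$ of the $f_i$ is free.

Outputs are expressed in terms of the $f_i$. Returning to the standard basis only relabels entries and restores phases in the sparse setting, and is a polynomial-time change of basis in the bipartite setting.

If $n\le k$, then $v$ is free and both theorems below are trivial, with $m=v$ and the constant ensemble $v$. \emph{We assume $k<n$ from now on.}

\begin{lem}\label{lem:eig}
Let $\sigma$ be a density matrix. If $\lambda>0$ is an eigenvalue of $vv^\dag-\sigma$, then $T(v,\sigma)=\lambda$.
\end{lem}
\begin{proof}
The matrix $vv^\dag-\sigma$ is traceless, so $T(v,\sigma)$ is the sum of its positive eigenvalues. Its quadratic form is nonpositive on the hyperplane $v^\perp$, so there is at most one such eigenvalue, counted with multiplicity.
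\end{proof}

The next lemma is all that we need to know about competing free states.

\begin{lem}\label{lem:overlap}
Let $m=\sum_im_if_i$ with real $m_i$, and let $w$ be free. Then $|\ip{m}{w}|^2\le\sum_ip_im_i^2$ for some $p\in[0,1]^n$ with $\sum_ip_i\le k$.
\end{lem}
\begin{proof}
We choose an orthogonal projection $\Pi$ with $\Pi w=w$. In the sparse setting, project onto the coordinates in the support of $w$. In the bipartite setting, take $\Pi=P\otimes I$, where $P$ projects onto the span of the left Schmidt vectors of $w$. In both cases $\ip{f_i}{\Pi f_j}=0$ for $i\ne j$. The numbers $p_i=\ip{f_i}{\Pi f_i}$ lie in $[0,1]$, and their sum is at most $\tr\Pi\le k$ or $\tr P\le k$, respectively. Finally,
\[
|\ip{m}{w}|^2=|\ip{\Pi m}{w}|^2\le\ip{m}{\Pi m}=\sum_ip_im_i^2.\qedhere
\]
\end{proof}

\section{Approximations in trace distance}

Recall that $T(v,\sigma)=\max_{0\preceq M\preceq I}\tr(M(vv^\dag-\sigma))$. This section proves the following.

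\begin{thm}\label{thm:td}
In either setting, one can compute in time $O(d\log d)$ the value $T_k(v)$, a vector $m$, and a description of a random free state $w$, such that $\sigma=\E ww^\dag$ and $M=mm^\dag/\norm{m}^2$ satisfy
\[
T(v,\sigma)=T_k(v)=\min_{\sigma'\in\cF_k}\tr(M(vv^\dag-\sigma')).
\]
Thus $\sigma$ is optimal and $(\sigma,M)$ is a saddle point. From the description, one can sample $w$ in time $O(d)$ and compute $\sigma$ in time $O(d^2)$.
\end{thm}

\subsection{Subset sampling}

We encode subsets by their indicator vectors. The following lemma is proved in Section~\ref{sec:pivotal}.

\begin{lem}\label{lem:pivotal}
Given $q\in[0,1]^n$ with $\sum_iq_i=k$, one can sample in time $O(n)$ a vector $x\in\{0,1\}^n$ with $\sum_ix_i=k$ and $\E x=q$. Its covariance is
\[
\E(x-q)(x-q)^\top=\sum_{i<j}\gamma_{ij}(e_i-e_j)(e_i-e_j)^\top,
\]
where the coefficients $\gamma_{ij}$ are nonnegative and can all be computed in time $O(n^2)$.
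\end{lem}

\subsection{A family of mixed approximations}

For $a\in[0,v_k]$, let $b=b(a)\ge v_k$ be the solution of
\begin{equation}\label{eq:balance}
\sum_{i\le k}(b-v_i)_+=\sum_{i>k}(v_i-a)_+.
\end{equation}
In words, we shave the last $n-k$ amplitudes down to height $a$, and use the removed mass to fill the first $k$ up to height $b$. On $[v_k,\infty)$ the left side is continuous and increases strictly from $0$ to $\infty$. So $b(a)$ is well defined, continuous and nonincreasing, and $b(v_k)=v_k$. Define
\[
z_i=\min\{\max\{v_i,a\},b\}>0,\qquad c(a)=(b-a)\sum_i\frac{v_i^2}{z_i}.
\]
The function $c$ is continuous, and
\begin{equation}\label{eq:ends}
c(0)>1,\qquad c(v_k)=0.
\end{equation}
Indeed, at $a=0$ we have $z_i\le b$ for all $i$ and $z_n\le v_k<b$, so $c(0)>\sum_iv_i^2=1$.

For $a<v_k$, set
\begin{equation}\label{eq:def}
\theta=b-a,\qquad\lambda=\frac a\theta,\qquad q_i=\frac{z_i-a}{\theta},\qquad m_i=\frac{\theta v_i}{z_i},\qquad m=\sum_im_if_i.
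\end{equation}
We have $z_i=b-(b-v_i)_+$ for $i\le k$ and $z_i=a+(v_i-a)_+$ for $i>k$. So \eqref{eq:balance} says that $\sum_iz_i=kb+(n-k)a$. Hence $q\in[0,1]^n$ and $\sum_iq_i=k$. The definitions also give
\begin{gather}
(q_i+\lambda)m_i=v_i,\qquad \ip{v}{m}=c(a),\label{eq:linear}\\
m_i>\theta\ \Longrightarrow\ q_i=1,\qquad m_i<\theta\ \Longrightarrow\ q_i=0.\label{eq:ties}
\end{gather}
For \eqref{eq:ties}, note that $v_i>z_i$ forces $z_i=b$, and $v_i<z_i$ forces $z_i=a$.

Now draw $x$ from Lemma~\ref{lem:pivotal}, and put
\begin{equation}\label{eq:ensemble}
u=\sum_ix_im_if_i,\qquad N=\sum_iq_im_i^2,\qquad w=\frac{u}{\sqrt N},\qquad\sigma=\E ww^\dag.
\end{equation}

\begin{lem}\label{lem:key}
For every $a\in[0,v_k)$, the vector $w$ is a free unit vector, and:
\begin{enumerate}
\item[(i)] $\sigma m=\E u=v-\lambda m$;
\item[(ii)] $\ip{m}{\sigma'm}\le N=\ip{m}{\sigma m}$ for all $\sigma'\in\cF_k$;
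\item[(iii)] $N\sigma=(v-\lambda m)(v-\lambda m)^\dag+\theta^2\sum_{i<j}\gamma_{ij}(f_i-f_j)(f_i-f_j)^\dag$.
\end{enumerate}
\end{lem}
\begin{proof}
If $q_i\in\{0,1\}$, then $x_i=q_i$ with probability one. By \eqref{eq:ties}, $x_i$ can therefore differ from $q_i$ only when $m_i=\theta$. It follows that
\[
\norm{u}^2=\ip{u}{m}=\sum_ix_im_i^2=N+\theta^2\sum_i(x_i-q_i)=N.
\]
So $w$ is a unit vector in the span of $k$ of the $f_i$, and $\ip{m}{\sigma m}=N$. Also $\sigma m=\E[u\ip{u}{m}]/N=\E u$, which equals $v-\lambda m$ by \eqref{eq:linear}. This proves (i).

Let $p\in[0,1]^n$ have $\sum_ip_i\le k$. By \eqref{eq:ties}, each product $(q_i-p_i)(m_i^2-\theta^2)$ is nonnegative. Summing gives
\begin{equation}\label{eq:exchange}
N-\sum_ip_im_i^2\ \ge\ \theta^2\sum_i(q_i-p_i)\ \ge\ 0.
\end{equation}
With Lemma~\ref{lem:overlap}, this proves (ii) for free pure states, and hence for their mixtures.

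Finally, $u-\E u=\theta\sum_i(x_i-q_i)f_i$. Writing $N\sigma=\E uu^\dag$ as $(\E u)(\E u)^\dag$ plus the covariance of $u$, and applying Lemma~\ref{lem:pivotal}, gives (iii).
\end{proof}

\subsection{Computing the thresholds}

By \eqref{eq:ends} and continuity, $c(a)=1$ for some $a\in(0,v_k)$. We can find such a point in one sweep.

\begin{lem}\label{lem:sweep}
Given the sorted amplitudes, one can compute in time $O(n)$ the number $b(0)$, a point $a\in(0,v_k)$ with $c(a)=1$, and $b(a)$.
\end{lem}
\begin{proof}
Set $v_0=\infty$ and $v_{n+1}=0$. We maintain indices $j\le k\le\ell$ such that
\begin{equation}\label{eq:window}
v_{j-1}\ge b\ge v_j,\qquad v_\ell\ge a\ge v_{\ell+1}.
\end{equation}
Let $A=\sum_{i<j}v_i^2$, $B=\sum_{i=j}^\ell v_i$ and $C=\sum_{i>\ell}v_i^2$. After computing prefix sums, each is available in constant time. While \eqref{eq:window} holds, equation \eqref{eq:balance} and the definition of $c$ read
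\begin{equation}\label{eq:piece}
(k-j+1)b+(\ell-k)a=B,\qquad c(a)=(b-a)\Bigl(\frac Ab+B+\frac Ca\Bigr),
\end{equation}
where the last term is omitted if $\ell=n$. In particular, $b$ is affine in $a$.

Start at $a=0$ and $\ell=n$. Find $b(0)$ by trying the $k$ values of $j$ until $b=B/(k-j+1)$ satisfies \eqref{eq:window}. Now increase $a$. Since $b$ is nonincreasing and never falls below $v_k$, condition \eqref{eq:window} persists until $a$ reaches $v_\ell$, or until $j<k$ and $b$ reaches $v_j$. The first such event is located in constant time from \eqref{eq:piece}. If $a=v_k$, stop. Otherwise decrease $\ell$ by one or increase $j$ by one, respectively; this preserves \eqref{eq:window}. Each update reduces $\ell-j$, so the sweep divides $[0,v_k]$ into at most $n$ intervals, some possibly of length zero.

Evaluate $c$ at their endpoints. By \eqref{eq:ends}, some interval $[a_0,a_1]$ has $c(a_0)>1\ge c(a_1)$, so $c(a)=1$ has a solution in $(a_0,a_1]$. There the equation is equivalent to
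\[
(b-a)(Aa+Bab+Cb)=ab.
\]
This is a polynomial equation in $a$ of degree at most three. It does not hold identically, because $c>1$ near $a_0$. Solve it and return any root in $(a_0,a_1]$. The root is not $v_k$, since $c(v_k)=0$.
\end{proof}

\subsection{Computing and sampling the optimal approximation}

\begin{proof}[Proof of Theorem~\ref{thm:td}]
Take $a>0$ with $c(a)=1$ from Lemma~\ref{lem:sweep}, and form \eqref{eq:def} and \eqref{eq:ensemble}. Then $\lambda>0$ and $\ip{v}{m}=1$, so Lemma~\ref{lem:key}(i) gives
\[
(vv^\dag-\sigma)m=v-(v-\lambda m)=\lambda m.
\]
By Lemma~\ref{lem:eig}, $T(v,\sigma)=\lambda$. For any $\sigma'\in\cF_k$, Lemma~\ref{lem:key}(ii) gives
\[
T(v,\sigma')\ge\tr(M(vv^\dag-\sigma'))\ge\tr(M(vv^\dag-\sigma))=\lambda.
\]
Hence $T_k(v)=\lambda$, and $(\sigma,M)$ is a saddle point.

The ensemble is described by $q$ and $m$, which take time $O(n)$ to compute after sorting. A sample costs $O(n)$ by Lemma~\ref{lem:pivotal}. The formula in Lemma~\ref{lem:key}(iii) gives $\sigma$ in time $O(n^2)$, since each term of the sum has four nonzero entries.
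\end{proof}

\begin{remark}\label{rem:box}
The proof also gives a compact formula: $T_k(v)$ is the unique $\lambda>0$ with
\[
\min\Bigl\{\sum_i\frac{v_i^2}{p_i+\lambda}\ :\ p\in[0,1]^n,\ \sum_ip_i\le k\Bigr\}=1.
\]
At $\lambda=T_k(v)$ the choice $p=q$ gives $1$ by \eqref{eq:linear}. For any other $p$, equations \eqref{eq:exchange} and \eqref{eq:linear} give $\sum_i(p_i+\lambda)m_i^2\le1=\sum_iv_im_i$, so the objective is at least $1$ by Cauchy--Schwarz. Uniqueness holds because the minimum is strictly decreasing in $\lambda$. This minimum is a squared box norm in the sense of \cite{McD}.
\end{remark}

\section{Approximations in robustness}

The optimum in robustness is the endpoint $a=0$ of the same family.

\begin{thm}\label{thm:rob}
In either setting, one can compute in time $O(d\log d)$ the value $R_k(v)$ and a description of a random free state $w$, such that $\tau=\E ww^\dag$ satisfies
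\[
(1+R_k(v))\,\tau=vv^\dag+R_k(v)\,\omega\qquad\text{for some }\omega\in\cF_2.
\]
From the description, one can sample $w$ in time $O(d)$ and compute $\tau$ in time $O(d^2)$.
\end{thm}
\begin{proof}
Form \eqref{eq:def} and \eqref{eq:ensemble} with $a=0$, and call the resulting mixture $\tau$. Now $\lambda=0$, so Lemma~\ref{lem:key} gives $N=\ip{m}{\tau m}=\ip{m}{v}=c(0)>1$ and
\[
N\tau-vv^\dag=\theta^2\sum_{i<j}\gamma_{ij}(f_i-f_j)(f_i-f_j)^\dag.
\]
The left side has trace $N-1$. The right side is a nonnegative combination of the states $(f_i-f_j)/\sqrt2$. It therefore equals $(N-1)\omega$ with $\omega\in\cF_2$, and $R_k(v)\le N-1$.

Conversely, suppose that $vv^\dag\preceq(1+s)\tau'$ with $\tau'\in\cF_k$. By Lemma~\ref{lem:key}(ii),
\[
N^2=|\ip{m}{v}|^2\le(1+s)\ip{m}{\tau'm}\le(1+s)N.
\]
Thus $R_k(v)=N-1$. Lemma~\ref{lem:sweep} supplies $b(0)$, and the runtimes follow as in Theorem~\ref{thm:td}.
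\end{proof}

With $j$ as in \eqref{eq:window} at $a=0$, equation \eqref{eq:piece} recovers the formula of \cite{Reg,JLP}:
\[
1+R_k(v)=\sum_{i<j}v_i^2+\frac{1}{k-j+1}\Bigl(\sum_{i\ge j}v_i\Bigr)^2.
\]

\section{Pivotal sampling}\label{sec:pivotal}

It remains to round $q$ to a subset. The method of \cite{DT} scans the coordinates while carrying one unrounded entry. The value of that entry is deterministic and only its position is random, which makes the covariance easy to compute.

\begin{proof}[Proof of Lemma~\ref{lem:pivotal}]
Put $r_1=q_1$ and $\pi_1=1$. For $j=2,\dots,n$, let $\beta_j=1$ if $r_{j-1}+q_j>1$ and $\beta_j=0$ otherwise, and set
\[
r_j=r_{j-1}+q_j-\beta_j\in[0,1].
\]
If $\beta_j=0$ then $0\le q_j\le r_j$, and if $\beta_j=1$ then $r_j\le q_j\le1$. In both cases we can choose $\pi_j\in[0,1]$ with $q_j=\pi_jr_j+(1-\pi_j)\beta_j$.

Start with $x=q$ and a pointer $h=1$. For $j=2,\dots,n$, flip an independent coin:
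\begin{itemize}
\item with probability $\pi_j$, set $(x_h,x_j)\gets(\beta_j,r_j)$ and then $h\gets j$;
\item otherwise, set $(x_h,x_j)\gets(r_j,\beta_j)$.
\end{itemize}
This takes time $O(n)$. By induction, after step $j$ we have $x_h=r_j$, the other entries among the first $j$ are bits, the later entries are untouched, and $\sum_ix_i=k$. Since $k$ is an integer, $x_h$ is also a bit at the end.

Let $h_j$ be the pointer just before step $j$. That step adds $\xi_j(e_j-e_{h_j})$ to $x$, where $\xi_j$ is $r_j-q_j$ with probability $\pi_j$ and $\beta_j-q_j$ otherwise. The variable $\xi_j$ has mean zero and is independent of the earlier coins, which determine $h_j$ and all earlier increments. The increments are therefore centered and uncorrelated. Hence $\E x=q$ and
\[
\E(x-q)(x-q)^\top=\sum_{j=2}^n\E[\xi_j^2]\sum_{i<j}\Pr[h_j=i]\,(e_i-e_j)(e_i-e_j)^\top.
\]
We have $h_j=i$ exactly when the pointer arrived at $i$ and has not moved since. So the claimed formula holds with
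\[
\gamma_{ij}=\pi_j(1-\pi_j)(r_j-\beta_j)^2\cdot\pi_i\prod_{i<t<j}(1-\pi_t)\ \ge\ 0.
\]
For each $i$, a running product gives all the $\gamma_{ij}$ in time $O(n)$.
\end{proof}

This completes the proofs of Theorems~\ref{thm:td} and~\ref{thm:rob}, and hence of Theorem~\ref{thm:main}.

\end{document}
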